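\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\brho}{\boldsymbol{\rho}}
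\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tp}{^{\mathsf T}}

\title{A Nearly Dimension-Free $O(1/t)$ Convergence Rate for Smooth Constrained Convex Programs in Every Absolute Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies smooth convex programs with $n$ variables, a compact convex set constraint, and $m$ inequality constraints that may be nonlinear and non-separable. Primal-dual gradient methods, such as the virtual queue algorithm of Yu and Neely, have error $O(1/t)$ after $t$ iterations. However, their constants can grow polynomially with $n$ on programs that are well scaled in a norm such as $\ell_\infty$. We give an algorithm with $O(1/t)$ objective error and constraint violations when the diameter and the Lipschitz and smoothness moduli are measured in any absolute norm, that is, any norm that ignores the signs of the coordinates. The remaining dependence on $n$, $m$ and the size of a Lagrange multiplier vector is at most logarithmic in each. Without multipliers, the bound on the violations loses a factor $\log t$. An iteration uses the gradients at one point, a constant number of products with the Jacobian and its entrywise absolute value, and one separable convex minimization over the set constraint. For a box, the bounds do not depend on $n$ and absolute values are not needed. The hypothesis on the norm cannot be dropped: for each $t$ there is a norm, in dimension polynomial in $t$, for which every deterministic algorithm using $t$ rounds of such products has worst-case violation $\Omega(1/\sqrt t)$, even with affine constraints.
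\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^n$ be compact and convex, and let $f,g_1,\ldots,g_m$ be convex and continuously differentiable on $\X$. Both $n$ and $m$ may be very large, and the functions need not be separable. The problem is to
\begin{align}
\text{minimize:}\quad & f(\bx) \label{eq:p1}\\
\text{subject to:}\quad & g_k(\bx)\le 0,\quad k\in\{1,\ldots,m\}, \label{eq:p2}\\
& \bx\in\X. \label{eq:p3}
\end{align}
Write $\bg=(g_1,\ldots,g_m)$. For a vector or matrix, $|\cdot|$ is the entrywise absolute value. A norm $\|\cdot\|$ on $\R^n$ is \emph{absolute} if $\|\bx\|$ depends only on $|\bx|$. Examples are the weighted $\ell_p$ norms for $1\le p\le\infty$, nested mixtures of these of any depth, and the sum of the $s$ largest magnitudes. The dual norm is denoted by $\|\cdot\|_*$. The first assumption below is in force throughout Sections \ref{sec:prelim} and \ref{sec:rate}. The second is used only where it is named.

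\begin{Assumption}[Basic Assumptions]\label{as:basic}
Problem \eqref{eq:p1}--\eqref{eq:p3} has an optimal solution $\bx^*$. There are an absolute norm $\|\cdot\|$ and constants $R,L_f,\beta_k,L_k$ such that, for all $\bx,\by\in\X$ and all $k$:
\begin{itemize}
\item $\|\bx-\by\|\le R$;
\item $\|\nabla f(\bx)-\nabla f(\by)\|_*\le L_f\|\bx-\by\|$;
\item $\|\nabla g_k(\bx)\|_*\le\beta_k$ and $\|\nabla g_k(\bx)-\nabla g_k(\by)\|_*\le L_k\|\bx-\by\|$.
\end{itemize}
\end{Assumption}

\begin{Assumption}[Lagrange Multipliers]\label{as:mult}
There is $\blam^*\ge\mathbf 0$ with $f(\bx)+\sum_k\lambda_k^*g_k(\bx)\ge f(\bx^*)$ for all $\bx\in\X$.
\end{Assumption}

\subsection{Large Scale Convex Programs and the Choice of Norm}

A convergence rate is useful at large scale only if its constant stays moderate as the program grows. Whether it does depends on the norm. Take $\X=[-1,1]^n$, which has diameter $2$ in $\ell_\infty$ and $2\sqrt n$ in $\ell_2$. Let $g_k(\bx)=\bx\tp\mathbf P_k\bx+\bp_k\tp\bx-b_k$ be a convex quadratic whose quadratic and linear parts are each at most $1$ on $\X$. In $\ell_\infty$ one can take $\beta_k=3$ and $L_k=2$, whatever $n$ is. Similarly, a geometric programming constraint $g_k(\bx)=\ln\sum_l\exp(\bp_{kl}\tp\bx+b_{kl})$ with $\|\bp_{kl}\|_1\le q$ admits $\beta_k=q$ and $L_k=q^2$.

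This paper asks whether simple gradient iterations can reach error $O(1/t)$ with constants measured in the norm that suits the program.

\subsection{The Virtual Queue Method}

Yu and Neely \cite{YN} proved the $O(1/t)$ rate for Algorithm \ref{alg:yn} under Assumption \ref{as:mult} and a Euclidean form of Assumption \ref{as:basic}.

\begin{algorithm}
\caption{The Algorithm of \cite{YN}}\label{alg:yn}
Given $\gamma>0$ and $\bx(-1)\in\X$, put $Q_k(0)=\max\{0,-g_k(\bx(-1))\}$. For $t=0,1,\ldots$:
\begin{itemize}
\item Let $\bx(t)$ be the Euclidean projection onto $\X$ of
\[\bx(t-1)-\gamma\Big[\nabla f(\bx(t-1))+\sum_k[Q_k(t)+g_k(\bx(t-1))]\nabla g_k(\bx(t-1))\Big].\]
\item Put $Q_k(t+1)=\max\{-g_k(\bx(t)),\,Q_k(t)+g_k(\bx(t))\}$.
\end{itemize}
The output after $t$ iterations is the mean of $\bx(0),\ldots,\bx(t-1)$.
\end{algorithm}

Their objective bound is the squared Euclidean diameter divided by $2\gamma t$, so it grows at least linearly with $n$ on a cube. For nonlinear constraints, their choice of $\gamma$ also requires a bound on $\blam^*$. Polynomial growth with $n$ is a property of the algorithm itself: on a family of programs in Section \ref{sec:lower}, it needs $\Omega(\sqrt n)$ iterations where the new algorithm needs $O(\log^2n)$.

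\subsection{Methods for Non-Euclidean Norms}

Mirror-prox \cite{Nem04}, smoothing \cite{Nes05} and later primal-dual methods \cite{HA,BDL} reach $O(1/t)$ in a general norm. Their constants involve the range of a strongly convex regularizer on $\X$. This range is small for Euclidean balls and simplices, but it is $\Omega(n)$ for the cube in $\ell_\infty$ \cite{ST}. Conditional gradient methods need no regularizer, but with functional constraints their rate is $O(1/\sqrt t)$ \cite{Lan13,LRZ}. The fully composite method of \cite{DN} has an affine-invariant $O(1/t)$ rate. Each of its iterations minimizes a nonsmooth model that contains all $m$ linearized functions.

Sherman \cite{She} overcame the $\ell_\infty$ obstacle for \emph{bilinear} problems through area convexity. His approach gives the rate $O(\log m/t)$ for games between a box and a simplex \cite{JT}, and related regularizers apply to packing and covering linear programs \cite{BSW,DK}. For games between a simplex and either a Euclidean ball or another simplex, matrix-vector products even achieve $\tilde O(t^{-3/2})$ \cite{KOS}.

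To our knowledge, for general smooth nonlinear constraints no method with comparably simple iterations was known to have a nearly dimension-free $O(1/t)$ rate in $\ell_\infty$, or in general absolute norms.

\subsection{New Algorithm}

Translate the variables so that $\mathbf 0\in\X$, and delete coordinates that are constant on $\X$. Let $r_i=\max_{\bx\in\X}|x_i|>0$. Put $\nu=1$ if $\X$ is a box (a product of intervals) and $\nu=n$ otherwise. Define
\begin{align}
\rho_i=\frac{r_i}{\nu},\qquad \kappa=\sqrt{1+\ln\nu},\qquad
\psi_i(z)=(|z|+\rho_i)\ln\Big(1+\frac{|z|}{\rho_i}\Big)-|z|. \label{eq:psi}
\end{align}
Algorithm \ref{alg:new} takes any $\delta>0$ and any positive numbers $H_k$ with
\begin{align}
H_k\ge\beta_kR+2L_kR^2. \label{eq:H}
\end{align}
It uses no other information about the norm, and none about $\blam^*$.

\begin{algorithm}
\caption{New Algorithm}\label{alg:new}
Choose $\bz_0\in\argmin_{\bx\in\X}\nabla f(\mathbf 0)\tp\bx$. The iterations are grouped into frames $j=0,1,\ldots$. At the start of frame $j$, put $M=2^j$, $T=3M$ and
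\[\by(0)=\bz_j,\qquad \bth(0)=\mathbf 0,\qquad \sigma_i(0)=0,\qquad Q_k(0)=0,\qquad W_k(0)=\frac{\delta}{m\kappa H_k}.\]
For $\tau=1,\ldots,T$:
\begin{itemize}
\item Evaluate $\bc(\tau)=\nabla f(\by(\tau-1))$ and $\ba_k(\tau)=\nabla g_k(\by(\tau-1))$. Update the coordinate weights:
\[\sigma_i(\tau)=\max\Big\{\sigma_i(\tau-1),\ \frac1\kappa\sum_kW_k(\tau-1)|a_{ki}(\tau)|\Big\}.\]
\item Choose
\[\bx(\tau)\in\argmin_{\bx\in\X}\Big\{\Big[\bth(\tau-1)+\bc(\tau)+\sum_kQ_k(\tau-1)\ba_k(\tau)\Big]\tp\bx+\sum_i\sigma_i(\tau)\psi_i(x_i)\Big\}.\]
\item Put $u_k(\tau)=\max\{-H_k,\ g_k(\by(\tau-1))+\ba_k(\tau)\tp[\bx(\tau)-\by(\tau-1)]\}$. Update each virtual queue and its peak:
\[Q_k(\tau)=\max\Big\{0,\ Q_k(\tau-1)+\frac{W_k(\tau-1)}{4\kappa H_k}u_k(\tau)\Big\},\qquad W_k(\tau)=\max\{W_k(\tau-1),Q_k(\tau)\}.\]
\item With $\bd(\tau)=\bc(\tau)+\sum_kQ_k(\tau)\ba_k(\tau)$, put
\[\bth(\tau)=\bth(\tau-1)+\bd(\tau),\qquad \by(\tau)=\by(\tau-1)+\frac{\bx(\tau)-\by(\tau-1)}{M+\tau}.\]
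\end{itemize}
End the frame with $\bz_{j+1}=\by(T)$. After $t$ iterations in total, the output is $\overline\bx(t)=\bz_j$, where $j$ is the number of completed frames.
\end{algorithm}

Apart from the function and gradient evaluations and the separable minimization over $\X$, an iteration takes time linear in $n+m$ and the number of nonzero entries of the Jacobian. Only $O(n+m)$ numbers are carried between iterations.

If $\delta$ and all $H_k$ equal a common value $H\ge L_fR^2$, then under Assumptions \ref{as:basic} and \ref{as:mult}, Theorem \ref{thm:main} gives
\[
f(\overline\bx(t))\le f(\bx^*)+\frac{18H}{t},\qquad
\max_kg_k(\overline\bx(t))\le\frac{60\kappa H}{t}\log_2\big(8m(3+5\kappa\|\blam^*\|_1)\big).
\]
Section \ref{sec:lower} shows that this result is sharp in two ways for deterministic algorithms. The exponent of $t$ cannot be improved over the class of absolute norms. Over the class of all norms, algorithms based on Jacobian products cannot improve on the exponent $1/2$ (Theorem \ref{thm:lower}).

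The main device is that each virtual queue uses its own peak $W_k$ as its step size. The drift of such a queue pays for both its peak and its squared increments (Lemma \ref{lm:drift}). In any absolute norm, these same two quantities bound the error of the primal updates (Lemma \ref{lm:primal}).

Several ingredients come from earlier work. The drift-plus-penalty analysis and the use of duality to bound the queues follow \cite{YN}. Weighting a primal regularizer by absolute coefficients times dual variables is Sherman's idea \cite{She}. The primal step is optimistic follow-the-regularized-leader \cite{RS} with the regularizer of \cite{SSA}, and linearizing at a running average is taken from conditional gradient methods. Step sizes proportional to a running maximum appear in \cite{IHC}. Lemma \ref{lm:drift} is akin to the pathwise martingale inequalities of \cite{BS}.

\section{Preliminaries and Basic Analysis}\label{sec:prelim}

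This section collects facts about absolute norms and about a single frame of Algorithm \ref{alg:new}.

\subsection{Preliminaries}

Absoluteness of the norm is used only through the next lemma.

\begin{Lem}\label{lm:abs}
For all $\ba,\bv\in\R^n$, we have $|\ba|\tp|\bv|\le\|\ba\|_*\|\bv\|$ and $|\ba|\tp\brho\le R\|\ba\|_*$.
\end{Lem}
\begin{IEEEproof}
Change the signs of the entries of $\bv$ to match those of $\ba$. The resulting vector $\bv'$ has $\|\bv'\|=\|\bv\|$ and $\ba\tp\bv'=|\ba|\tp|\bv|$. This proves the first inequality.

Every $\bx\in\X$ has $\|\bx\|\le R$, because $\mathbf 0\in\X$. So for the second inequality it suffices to find $\bx\in\X$ with $|\ba|\tp\brho\le|\ba|\tp|\bx|$. If $\X$ is a box, some vertex has $|\bx|=\brho$. Otherwise, let $i$ maximize $|a_i|r_i$. Then $|\ba|\tp\brho\le|a_i|r_i$, and any $\bx\in\X$ with $|x_i|=r_i$ works.
\end{IEEEproof}

Let $D_i(z',z)=\psi_i(z')-\psi_i(z)-\psi_i'(z)(z'-z)$ be the Bregman divergence of $\psi_i$. We use the convention $0/0=0$.

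\begin{Lem}\label{lm:psi}
The function $\psi_i$ in \eqref{eq:psi} is convex, and:
\begin{enumerate}
\item $0\le\psi_i(z)\le\kappa^2|z|$ whenever $|z|\le r_i$.
\item If $|e|\le\sigma/4$, then $|e||z'-z|-\sigma D_i(z',z)\le(|z|+\rho_i)e^2/\sigma$ for all $z,z'\in\R$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
We have $\psi_i(0)=0$, $\psi_i'(z)=\operatorname{sign}(z)\ln(1+|z|/\rho_i)$ and $\psi_i''(z)=1/(|z|+\rho_i)$. Part 1 follows because $|\psi_i'|\le\ln(1+\nu)\le\kappa^2$ on $[-r_i,r_i]$.

Part 2 is trivial if $\sigma=0$. Otherwise put $b=|z|+\rho_i$ and $h=|z'-z|$. Taylor's theorem gives $D_i(z',z)\ge h^2/(2(b+h))$. If $h\ge b$, then $\sigma D_i(z',z)\ge\sigma h/4\ge|e|h$. If $h<b$, the left side is at most $|e|h-\sigma h^2/(4b)\le be^2/\sigma$.
\end{IEEEproof}

\subsection{Properties of the Virtual Queues}

Fix a frame. Write $\Delta Q_k(\tau)=Q_k(\tau)-Q_k(\tau-1)$. For $h\in\{f,g_1,\ldots,g_m\}$, denote the linearization used at iteration $\tau$ by
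\[h^{\tau}(\bx)=h(\by(\tau-1))+\nabla h(\by(\tau-1))\tp[\bx-\by(\tau-1)].\]
All points $\by(\tau)$ lie in $\X$, and $h^\tau\le h$ on $\X$ by convexity. By construction, $0\le Q_k(\tau)\le W_k(\tau)$, and $W_k(\tau)$ is positive and nondecreasing.

\begin{Lem}\label{lm:queue}
For every $k$ and every $\tau\in\{1,\ldots,T\}$:
\begin{enumerate}
\item $-H_k\le u_k(\tau)\le\ba_k(\tau)\tp[\bx(\tau)-\bx^*]\le H_k$.
\item $|\Delta Q_k(\tau)|\le W_k(\tau-1)/(4\kappa)$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
The number $\ba_k(\tau)\tp[\bx(\tau)-\bx^*]$ has magnitude at most $\beta_kR\le H_k$. It equals $g_k^\tau(\bx(\tau))-g_k^\tau(\bx^*)$, which is at least $g_k^\tau(\bx(\tau))$ because $g_k^\tau(\bx^*)\le g_k(\bx^*)\le0$. Hence it dominates both terms in the maximum that defines $u_k(\tau)$. This proves part 1. Part 2 follows from $|u_k(\tau)|\le H_k$ and the queue update.
\end{IEEEproof}

The next lemma shows that accumulated violation forces the peak to grow exponentially.

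\begin{Lem}\label{lm:log}
For every $k$,
\[\sum_{\tau=1}^Tg_k^\tau(\bx(\tau))\le4\kappa H_k\log_2\frac{2W_k(T)}{W_k(0)}.\]
\end{Lem}
\begin{IEEEproof}
Drop the index $k$. Put $s(\tau)=u(\tau)/(4\kappa H)\le1/4$ and $P(\tau)=Q(\tau)/W(\tau)+\log_2W(\tau)$. We claim that $P(\tau)-P(\tau-1)\ge s(\tau)$.

If $W(\tau)=W(\tau-1)$, the difference is $\Delta Q(\tau)/W(\tau-1)\ge s(\tau)$. Otherwise $Q(\tau)=W(\tau)=(1+\zeta)W(\tau-1)$, where
\[\zeta=\frac{Q(\tau-1)}{W(\tau-1)}+s(\tau)-1\in(0,1/4].\]
The difference is then $s(\tau)-\zeta+\log_2(1+\zeta)$. This is at least $s(\tau)$, since $\log_2(1+\zeta)\ge\zeta$ on $[0,1]$.

Summing the claim gives $\sum_\tau s(\tau)\le1+\log_2(W(T)/W(0))$. Finally, $g^\tau(\bx(\tau))\le u(\tau)=4\kappa Hs(\tau)$.
\end{IEEEproof}

\subsection{Properties of the Drift}

For queue $k$, define a Lyapunov function and a normalized sum of squared increments:
\[\Phi_k(\tau)=W_k(\tau)+\frac{Q_k(\tau)^2}{W_k(\tau)},\qquad V_k=\sum_{\tau=1}^T\frac{\Delta Q_k(\tau)^2}{W_k(\tau-1)}.\]

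\begin{Lem}\label{lm:drift}
For every $k$ and $\tau$,
\begin{align}
\Phi_k(\tau)-\Phi_k(\tau-1)\le\frac{Q_k(\tau)u_k(\tau)}{2\kappa H_k}-\frac{\Delta Q_k(\tau)^2}{W_k(\tau-1)}. \label{eq:drift}
\end{align}
Consequently,
\begin{align}
\sum_{\tau=1}^TQ_k(\tau)u_k(\tau)\ge2\kappa H_k\big[W_k(T)-W_k(0)+V_k\big]. \label{eq:driftsum}
\end{align}
\end{Lem}
\begin{IEEEproof}
Drop the index $k$. Over $w\ge W(\tau-1)$, the function $w+Q(\tau)^2/w$ is smallest at $w=\max\{W(\tau-1),Q(\tau)\}=W(\tau)$. Therefore
\[\Phi(\tau)-\Phi(\tau-1)\le\frac{Q(\tau)^2-Q(\tau-1)^2}{W(\tau-1)}=\frac{2Q(\tau)\Delta Q(\tau)-\Delta Q(\tau)^2}{W(\tau-1)}.\]
Either $Q(\tau)=0$ or $\Delta Q(\tau)=W(\tau-1)u(\tau)/(4\kappa H)$. In both cases $2Q(\tau)\Delta Q(\tau)/W(\tau-1)=Q(\tau)u(\tau)/(2\kappa H)$, which proves \eqref{eq:drift}. For \eqref{eq:driftsum}, sum over $\tau$ and use $\Phi(0)=W(0)$ and $\Phi(T)\ge W(T)$.
\end{IEEEproof}

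\subsection{Properties of the Running Averages}

The points $\by(\tau)$ travel a distance of at most $2R$ during a frame. This controls the linearization errors, and also the entrywise maximum of the gradients. Define $\overline\ba_k$ by $\overline a_{ki}=\max_{1\le\tau\le T}|a_{ki}(\tau)|$.

\begin{Lem}\label{lm:avg}
In frame $j$:
\begin{enumerate}
\item If $h\in\{f,g_1,\ldots,g_m\}$ has smoothness modulus $L$, then
\[4Mh(\bz_{j+1})\le Mh(\bz_j)+\sum_{\tau=1}^Th^\tau(\bx(\tau))+LR^2.\]
\item If $\|\bv\|\le R$, then $\overline\ba_k\tp|\bv|\le H_k$ for every $k$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
Put $\alpha_\tau=1/(M+\tau)$. Then $\|\by(\tau)-\by(\tau-1)\|\le\alpha_\tau R$ and $\sum_{\tau=1}^{3M}\alpha_\tau\le\ln4<2$. Integrating $\nabla h$ along the segment from $\by(\tau-1)$ to $\by(\tau)$ gives
\[h(\by(\tau))\le(1-\alpha_\tau)h(\by(\tau-1))+\alpha_\tau h^\tau(\bx(\tau))+\tfrac12LR^2\alpha_\tau^2.\]
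Multiplying by $M+\tau$ and summing proves part 1.

For part 2, the entrywise inequality $\overline\ba_k\le|\ba_k(1)|+\sum_{\tau=1}^{T-1}|\ba_k(\tau+1)-\ba_k(\tau)|$ and Lemma \ref{lm:abs} give
\[\overline\ba_k\tp|\bv|\le\beta_kR+L_kR^2\sum_{\tau=1}^{T-1}\alpha_\tau\le H_k.\]
\end{IEEEproof}

\section{Convergence Rate Analysis of Algorithm \ref{alg:new}}\label{sec:rate}

This section first bounds the error made in one frame and then combines the frames.

\subsection{A Drift-Plus-Penalty Bound for One Frame}

The point $\bx(\tau)$ is chosen before the queues are updated. The linear term in its subproblem is therefore $\bth(\tau)-\be(\tau)$, where
\[\be(\tau)=\sum_k\Delta Q_k(\tau)\ba_k(\tau).\]
The cost of this lag is measured by
\[\xi(\tau)=\max_{\bx\in\X}\sum_i\Big[|e_i(\tau)||x_i-x_i(\tau)|-\sigma_i(\tau)D_i(x_i,x_i(\tau))\Big].\]
The following estimate is standard for optimistic methods; compare \cite{RS}. Its proof uses only that the $\psi_i$ are nonnegative, convex and differentiable, and that the $\sigma_i(\tau)$ are nondecreasing with $\sigma_i(0)=0$.

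\begin{Lem}\label{lm:ftrl}
In every frame,
\[\sum_{\tau=1}^T\bd(\tau)\tp[\bx(\tau)-\bx^*]\le\sum_i\sigma_i(T)\psi_i(x_i^*)+\sum_{\tau=1}^T\xi(\tau).\]
\end{Lem}
\begin{IEEEproof}
Let $F_\tau(\bx)=\bth(\tau)\tp\bx+\sum_i\sigma_i(\tau)\psi_i(x_i)$, so $F_0=0$. The point $\bx(\tau)$ minimizes $F_\tau(\bx)-\be(\tau)\tp\bx$ over $\X$. For every $\bx\in\X$,
\begin{align*}
F_\tau(\bx)&\overset{(a)}{\ge}F_\tau(\bx(\tau))+\be(\tau)\tp[\bx-\bx(\tau)]+\sum_i\sigma_i(\tau)D_i(x_i,x_i(\tau))\\
&\ge F_\tau(\bx(\tau))-\xi(\tau)\\
&\overset{(b)}{\ge}\min_{\X}F_{\tau-1}+\bd(\tau)\tp\bx(\tau)-\xi(\tau).
\end{align*}
Here (a) is first-order optimality of $\bx(\tau)$, and (b) uses $\sigma_i(\tau)\ge\sigma_i(\tau-1)$ and $\psi_i\ge0$. Minimize over $\bx$, sum over $\tau$, and use $\min_\X F_T\le F_T(\bx^*)$.
\end{IEEEproof}

\begin{Lem}\label{lm:primal}
In every frame,
\begin{align}
\sum_{\tau=1}^T\bd(\tau)\tp[\bx(\tau)-\bx^*]\le\kappa\sum_kH_k\big[W_k(T)+2V_k\big]. \label{eq:primal}
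\end{align}
\end{Lem}
\begin{IEEEproof}
We bound the two terms in Lemma \ref{lm:ftrl}. The peaks are nondecreasing, so $\sigma_i(T)\le\kappa^{-1}\sum_kW_k(T)\overline a_{ki}$. Part 1 of Lemma \ref{lm:psi} and part 2 of Lemma \ref{lm:avg} give
\[\sum_i\sigma_i(T)\psi_i(x_i^*)\le\kappa\sum_kW_k(T)\,\overline\ba_k\tp|\bx^*|\le\kappa\sum_kH_kW_k(T).\]

Now fix $\tau$. The definition of the weights gives $\sum_k|a_{ki}(\tau)|W_k(\tau-1)\le\kappa\sigma_i(\tau)$. Combining this with part 2 of Lemma \ref{lm:queue} and with the Cauchy--Schwarz inequality, respectively, yields
\[|e_i(\tau)|\le\frac{\sigma_i(\tau)}4,\qquad e_i(\tau)^2\le\kappa\sigma_i(\tau)\sum_k|a_{ki}(\tau)|\frac{\Delta Q_k(\tau)^2}{W_k(\tau-1)}.\]
Part 2 of Lemma \ref{lm:psi} thus applies to every coordinate, and
\[\xi(\tau)\le\kappa\sum_k\frac{\Delta Q_k(\tau)^2}{W_k(\tau-1)}\,|\ba_k(\tau)|\tp\big(|\bx(\tau)|+\brho\big)\le2\kappa\sum_kH_k\frac{\Delta Q_k(\tau)^2}{W_k(\tau-1)}.\]
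The last step uses Lemma \ref{lm:abs} and $\beta_kR\le H_k$. Summing over $\tau$ proves \eqref{eq:primal}.
\end{IEEEproof}

Define
\[C_f=2\delta+L_fR^2,\qquad E_j=2^j[f(\bz_j)-f(\bx^*)],\qquad S_j=\kappa\sum_kH_kW_k(T),\]
where the peaks in $S_j$ are taken at the end of frame $j$. Since $\kappa\sum_kH_kW_k(0)=\delta$, we have $S_j\ge\delta$.

\begin{Lem}\label{lm:dpp}
For every $j\ge0$, we have $2E_{j+1}+S_j\le E_j+C_f$.
\end{Lem}
\begin{IEEEproof}
Since $f^\tau(\bx^*)\le f(\bx^*)$, we have $f^\tau(\bx(\tau))-f(\bx^*)\le\bc(\tau)\tp[\bx(\tau)-\bx^*]$. Together with part 1 of Lemma \ref{lm:queue} and $Q_k(\tau)\ge0$, this gives
\[f^\tau(\bx(\tau))-f(\bx^*)+\sum_kQ_k(\tau)u_k(\tau)\le\bd(\tau)\tp[\bx(\tau)-\bx^*].\]
Sum over $\tau$. Apply \eqref{eq:driftsum} on the left and \eqref{eq:primal} on the right. The terms $V_k$ cancel, leaving
\[\sum_{\tau=1}^T\big[f^\tau(\bx(\tau))-f(\bx^*)\big]+S_j\le2\delta.\]
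Part 1 of Lemma \ref{lm:avg} and $T=3M$ now give
\[4M[f(\bz_{j+1})-f(\bx^*)]+S_j\le M[f(\bz_j)-f(\bx^*)]+C_f,\]
which is the claim because $M=2^j$.
\end{IEEEproof}

If exactly $j$ frames are complete after $t\ge1$ iterations, then $3(2^j-1)\le t<3(2^{j+1}-1)$. Hence
\begin{align}
t/6<2^j\le t. \label{eq:time}
\end{align}

\subsection{Objective Value Violations}

\begin{Thm}[Objective Value Violations]\label{thm:obj}
Under Assumption \ref{as:basic} and \eqref{eq:H}, Algorithm \ref{alg:new} satisfies, for all $t\ge1$,
\[f(\overline\bx(t))\le f(\bx^*)+\frac{6(2\delta+L_fR^2)}{t}.\]
\end{Thm}
\begin{IEEEproof}
Smoothness, the choice of $\bz_0$ and convexity give
\[f(\bz_0)\le f(\mathbf 0)+\nabla f(\mathbf 0)\tp\bx^*+\tfrac12L_fR^2\le f(\bx^*)+\tfrac12L_fR^2.\]
So $E_0\le C_f$. By Lemma \ref{lm:dpp} and induction,
\begin{align}
E_j\le C_f\quad\text{for all }j\ge0. \label{eq:E}
\end{align}
The theorem follows from \eqref{eq:time}.
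\end{IEEEproof}

\subsection{Constraint Violations}

\begin{Thm}[Constraint Violations]\label{thm:con}
Under Assumption \ref{as:basic} and \eqref{eq:H}, Algorithm \ref{alg:new} satisfies, for all $t\ge1$ and all $k$,
\[g_k(\overline\bx(t))\le\frac{30\kappa H_k\Gamma}{t},\]
where $\Gamma$ may be taken to be either of the following:
\begin{enumerate}
\item $\Gamma=\log_2\big(4m(C_f+tG)/\delta\big)$, where $G=f(\bx^*)-\min_\X f$.
\item $\Gamma=2\log_2\big(8m(C_f+5\kappa\Lambda)/\delta\big)$, where $\Lambda=\sum_k\lambda_k^*H_k$, provided that Assumption \ref{as:mult} holds.
\end{enumerate}
\end{Thm}
\begin{IEEEproof}
Put $\ell_j=\log_2(2mS_j/\delta)\ge1$. In frame $j$, we have $W_k(T)/W_k(0)\le mS_j/\delta$ and $L_kR^2\le\kappa H_k\ell_j$. Lemma \ref{lm:log} and part 1 of Lemma \ref{lm:avg} therefore give
\[2\cdot2^{j+1}g_k(\bz_{j+1})\le2^jg_k(\bz_j)+5\kappa H_k\ell_j.\]
Also $g_k(\bz_0)\le g_k(\bz_0)-g_k(\bx^*)\le\beta_kR\le H_k$. By induction,
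\begin{align}
2^jg_k(\bz_j)\le5\kappa H_k\max\{1,\ell_0,\ldots,\ell_{j-1}\}. \label{eq:g}
\end{align}
Both values of $\Gamma$ exceed $1$. By \eqref{eq:time} and \eqref{eq:g}, it remains to prove $\ell_j\le\Gamma$ for every frame $j$ completed by time $t$. Lemma \ref{lm:dpp} and \eqref{eq:E} give
\begin{align}
S_j\le2C_f-2E_{j+1}. \label{eq:S}
\end{align}

For part 1, a completed frame has $2^{j+1}\le t$ by \eqref{eq:time}. Thus $-E_{j+1}\le tG$, and \eqref{eq:S} gives $\ell_j\le\Gamma$.

For part 2, it suffices to treat indices $j$ with $\ell_j=\max_{i\le j}\ell_i$. For such $j$, Assumption \ref{as:mult} and \eqref{eq:g} yield
\[-E_{j+1}\le\sum_k\lambda_k^*\,2^{j+1}g_k(\bz_{j+1})\le5\kappa\Lambda\ell_j.\]
Let $Y=2mS_j/\delta$, so that $1\le\ell_j=\log_2Y\le2\sqrt Y$. By \eqref{eq:S},
\[Y\le\frac{4m}{\delta}(C_f+5\kappa\Lambda)\,\ell_j\le\frac{8m}{\delta}(C_f+5\kappa\Lambda)\sqrt Y.\]
Dividing by $\sqrt Y$ and taking logarithms gives $\ell_j\le\Gamma$.
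\end{IEEEproof}

\subsection{Convergence Rate of Algorithm \ref{alg:new}}

A common value for the parameters gives the main result.

\begin{Thm}\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:mult} hold. Let $H>0$ satisfy $H\ge L_fR^2$ and $H\ge\beta_kR+2L_kR^2$ for all $k$. Then Algorithm \ref{alg:new} with $\delta=H_1=\cdots=H_m=H$ satisfies, for all $t\ge1$,
\begin{align*}
f(\overline\bx(t))&\le f(\bx^*)+\frac{18H}{t},\\
\max_kg_k(\overline\bx(t))&\le\frac{60\kappa H}{t}\log_2\big(8m(3+5\kappa\|\blam^*\|_1)\big).
\end{align*}
Here $\kappa=1$ if $\X$ is a box, and $\kappa=\sqrt{1+\ln n}$ otherwise.
\end{Thm}
\begin{IEEEproof}
Use $C_f\le3H$ and $\Lambda=H\|\blam^*\|_1$ in Theorems \ref{thm:obj} and \ref{thm:con}.
\end{IEEEproof}

\subsection{Practical Implementations}

\emph{Unknown norm and moduli.} Given a tolerance $\epsilon>0$ and a budget $t$, run Algorithm \ref{alg:new} for $t$ iterations with each of the values $H=2^i\epsilon$, $0\le i\le\log_2t$. Among the outputs with $\max_kg_k\le\epsilon$, keep one with the least objective value. Suppose that the hypotheses of Theorem \ref{thm:main} hold for some absolute norm with a value $H_0\ge\epsilon$, and that
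\[t\ge\frac{120\kappa H_0}{\epsilon}\log_2\big(8m(3+5\kappa\|\blam^*\|_1)\big).\]
Then one run has $H_0\le H<2H_0$, so the point kept has objective error and violations at most $\epsilon$. Thus a factor $1+\log_2t$ in work suffices to adapt to the best absolute norm.

\emph{The primal subproblem.} The analysis assumes that this separable problem is solved exactly, just as \cite{YN} assumes exact projections. Let $\bv$ be its linear term. On a box, when $\sigma_i>0$, coordinate $i$ of the solution is $-\operatorname{sign}(v_i)\rho_i(\exp(|v_i|/\sigma_i)-1)$ clipped to its interval. When $\sigma_i=0$, an endpoint is optimal. On a simplex, an $\ell_p$ ball or a product of such sets, the coordinates of each factor are coupled only through one scalar multiplier.

\emph{Avoiding absolute values.} Automatic differentiation supplies products with the Jacobian and its transpose, but not with its absolute value. On a box, the latter can be avoided by using AdaGrad weights \cite{DHS}.

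\begin{Thm}\label{thm:box}
Let $\X$ be a box with side lengths $s_i>0$. In Algorithm \ref{alg:new}, use instead
\[\psi_i(z)=\frac{z^2}{2s_i},\qquad \sigma_i(\tau)=\Big(\sum_{\tau'=1}^{\tau-1}e_i(\tau')^2\Big)^{1/2}.\]
Then Theorems \ref{thm:obj}--\ref{thm:main} hold under the same hypotheses, with $\kappa=1$. An iteration uses $\nabla f$ and $\bg$ at one point, one product with the Jacobian, two products with its transpose, and $O(n+m)$ further operations.
\end{Thm}
\begin{IEEEproof}
The vector $\be(\tau)$ is the difference of the two transposed products, which gives the operation count. The convergence analysis depends on $\psi_i$ and $\sigma_i$ only through \eqref{eq:primal}, so we prove that inequality.

Abbreviate $e=e_i(\tau)$ and $\sigma=\sigma_i(\tau)$. The $i$th term of $\xi(\tau)$ is at most $s_i|e|$. If $\sigma>0$, it is also at most $s_ie^2/(2\sigma)$. Hence it is at most
\[\frac{s_ie^2}{\max\{|e|,2\sigma\}}\le\frac{2s_ie^2}{|e|+2\sigma}\le\frac{2s_ie^2}{\sigma_i(\tau+1)+\sigma_i(\tau)}=2s_i[\sigma_i(\tau+1)-\sigma_i(\tau)].\]
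Since $\psi_i(x_i^*)\le s_i/2$, Lemma \ref{lm:ftrl} bounds the left side of \eqref{eq:primal} by $\frac52\sum_is_i\sigma_i(T+1)$. The triangle inequality in $\R^T$ gives
\[\sigma_i(T+1)\le\sum_k\overline a_{ki}\Big(\sum_{\tau=1}^T\Delta Q_k(\tau)^2\Big)^{1/2}\le\sum_k\overline a_{ki}\sqrt{W_k(T)V_k}.\]
The vector $(s_1,\ldots,s_n)$ is a difference of two vertices of $\X$, so part 2 of Lemma \ref{lm:avg} gives $\sum_is_i\overline a_{ki}\le H_k$. Finally, $\frac52\sqrt{W_k(T)V_k}\le W_k(T)+2V_k$, because $\frac52\le2\sqrt2$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

Guzm\'an and Nemirovski \cite[Corollary 1]{GN} proved the following for $2\le t\le n$. For every deterministic method that makes $t$ queries to a local oracle, there is a convex $f$ with $\ell_\infty$ smoothness modulus $L_f$ on which its error over $[-1,1]^n$ is $\Omega(L_f/(t\ln n))$. So the exponent in Theorem \ref{thm:main} is optimal over the class of absolute norms, even without inequality constraints. This section proves two further lower bounds.

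\subsection{Programs in Norms That Are Not Absolute}

Take $f=0$ and $\bg(\bx)=\bA\bx+\bb$, so that Assumption \ref{as:mult} holds with $\blam^*=\mathbf 0$. A \emph{product algorithm} knows $\X$, the norm and $\bb$, and has unlimited computing power. In each round it chooses vectors $\bv$ and $\blam$ and receives $\bA\bv$, $|\bA|\bv$, $\bA\tp\blam$ and $|\bA|\tp\blam$. At the end it outputs a point of $\X$. On these programs, Algorithms \ref{alg:yn} and \ref{alg:new} use $O(1)$ rounds per iteration.

\begin{Thm}\label{thm:lower}
Let $t\ge1$ and $m=8t$. There are a dimension $n=O(t^8\log(t+1))$, a norm on $\R^n$, a polytope $\X$ of diameter at most $2$ in this norm, and a vector $\bb\in\R^m$ with the following property. For every deterministic product algorithm with $t$ rounds, there is a matrix $\bA$ whose rows have dual norm at most $6$, such that $\bA\bx+\bb\le\mathbf 0$ has a solution in $\X$ but the output $\widehat\bx$ satisfies
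\[\max_k\,(\bA\widehat\bx+\bb)_k\ge\frac1{\sqrt{2t+2}}.\]
\end{Thm}

The proof uses an adaptively built chain of rank-one matrices, as in \cite{KS}, and picks dual vectors from a section of the cube, as in \cite{DK}. The new element is a norm indexed by a tree, in which the whole chain stays bounded.

\begin{IEEEproof}
\emph{Step 1: the norm.} Put $K=t+1$, $N=8K^3$ and $d=\lceil4KN^2\ln N\rceil$. There are $N^K$ Euclidean unit vectors in $\R^d$ whose pairwise inner products have magnitude at most $1/N$. To see this, draw all entries independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-d/(2N^2))\le2N^{-2K}$, and there are fewer than $N^{2K}/2$ pairs.

For each $s\in\{1,\ldots,K\}$, assign distinct vectors $\bu_\omega$ of this family to the words $\omega\in\{1,\ldots,N\}^s$. For a word $\omega$ of length $K$, let $\omega|s$ be its prefix of length $s$ and put
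\[\bp(\omega)=(\bu_{\omega|1},\ldots,\bu_{\omega|K})\in\R^{Kd}.\]
Let $n=2Kd$, and let $\X$ be the convex hull of the points $(\bp(\omega),\bp(\omega))$. The unit ball of the norm is the convex hull of these points, the standard basis vectors, and their negatives. Then $\X$ has diameter at most $2$.

\emph{Step 2: removing absolute values.} We will construct $\bB\in\R^{4t\times Kd}$ with entries in $[-3,3]$. Let $\bE$ be the all-ones matrix of the same size, and put
\[\bA=\begin{bmatrix}\bB+3\bE&-3\bE\\-\bB+3\bE&-3\bE\end{bmatrix},\qquad\bb=\begin{bmatrix}\mathbf 1\\-\mathbf 1\end{bmatrix}.\]
At a point $(\bx,\bx)$, the largest constraint value is $\|\bB\bx+\mathbf 1\|_\infty$. The matrix $|\bA|$ is obtained from $\bA$ by replacing the two right blocks by $3\bE$. So all four answers in round $s$ are determined by the queries, $\bB\bv_s$ and $\bB\tp\blam_s$. Here $\bv_s$ is the first half of the primal query, and $\blam_s$ is the difference of the two halves of the dual query. Write the output as $(\bv_K,\bv_K)$.

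\emph{Step 3: the adversary.} We build a word $\omega^*$, vectors $\bphi_s\in\R^{Kd}$ and vectors $\bq_s\in\R^{4t}$, starting from $\bq_0=\mathbf 1$. Suppose that $\bv_s$ has just been announced and that $s-1$ letters of $\omega^*$ are fixed. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the span of the $s$th blocks of $\bv_1,\ldots,\bv_s$. Its rank is at most $K$.

Consider the vectors assigned to the $N$ one-letter extensions of the current word. Their Gram matrix has absolute row sums at most $2$, and so eigenvalues at most $2$. Thus $\sum\|\Pi\bu\|_2^2\le2K$ over these vectors, and one of them has $\|\Pi\bu\|_2\le1/(2K)$. Extend $\omega^*$ accordingly. Let $\bphi_s$ equal $(\bu-\Pi\bu)/\|\bu-\Pi\bu\|_2^2$ in block $s$ and zero elsewhere. Then $\bphi_s$ is orthogonal to $\bv_1,\ldots,\bv_s$. Since $\|\bu-\Pi\bu\|_2^2\ge3/4$, we have $\|\bphi_s\|_2\le3/2$ and
\begin{align}
\bphi_s\tp\bp(\omega)=1\ \text{ if }\omega|s=\omega^*|s,\qquad
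|\bphi_s\tp\bp(\omega)|\le\frac43\Big(\frac1N+\frac1{2K}\Big)\le\frac1K\ \text{ otherwise}. \label{eq:phi}
\end{align}

If $s\le t$, let $\bq_s$ be a vertex of the polytope of vectors in $[-1,1]^{4t}$ that are orthogonal to $\blam_1,\ldots,\blam_s$ and to $\bq_0,\ldots,\bq_{s-1}$. There are at most $2t$ equations, so at least $2t$ entries of $\bq_s$ are $\pm1$. Hence $\|\bq_s\|_2^2\ge2t$. Put $\bq_K=\mathbf 0$ and
\[\bB=\sum_{s=1}^K(\bq_s-\bq_{s-1})\bphi_s\tp.\]
Round $s$ is answered using only the first $s$ terms of this sum. These answers agree with $\bB$, because $\bphi_i\tp\bv_s=0$ and $(\bq_i-\bq_{i-1})\tp\blam_s=0$ for $i>s$.

\emph{Step 4: the instance is admissible.} The $\bphi_s$ have disjoint supports, so the entries of $\bB$ lie in $[-3,3]$. Suppose the longest common prefix of $\omega$ and $\omega^*$ has length $l$. By \eqref{eq:phi},
\[\bB\bp(\omega)=\bq_l-\bq_0+\sum_{s>l}(\bq_s-\bq_{s-1})\,\bphi_s\tp\bp(\omega),\]
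and so $\|\bB\bp(\omega)\|_\infty\le4$. The entries of $\bA$ have magnitude at most $6$. Every row of $\bA$ is therefore bounded by $6$ on the points that generate the unit ball. Taking $\omega=\omega^*$ gives $\bB\bp(\omega^*)+\mathbf 1=\mathbf 0$, so the program is feasible.

\emph{Step 5: the output.} Since $\bphi_K\tp\bv_K=0$, we have $\bB\bv_K+\mathbf 1=\sum_{s=0}^tc_s\bq_s$ for some real $c_s$ with $\sum_sc_s=1$. The vectors $\bq_0,\ldots,\bq_t$ are orthogonal and have squared length at least $2t$. Thus
\[\|\bB\bv_K+\mathbf 1\|_\infty^2\ge\frac1{4t}\cdot2t\sum_{s=0}^tc_s^2\ge\frac1{2(t+1)}.\]
\end{IEEEproof}

In any norm, conditional gradient steps on a softmax of the constraints reach violation $O(R\max_k\beta_k\sqrt{\ln(2m)/t})$ on feasible affine programs \cite{Nes05,Lan13}. So the exponent $1/2$ in Theorem \ref{thm:lower} is tight.

\subsection{Algorithm \ref{alg:yn} on Programs with Box Constraints}

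Index the variables by the $n=2^h-1$ nodes of a complete binary tree with $h\ge2$ levels. Take $\X=[0,1]^n$ and $f=0$. Impose $g_1(\bx)=1-x_{\rm root}\le0$, and $x_v-(x_{v'}+x_{v''})/2\le0$ for every node $v$ with children $v',v''$. There are $m=2^{h-1}$ constraints, and $\bx=\mathbf 1$ is feasible. For this program, the step size rule of \cite{YN} is $\gamma\le1/\beta^2$, where $\beta\ge1$ is a Euclidean Lipschitz modulus of $\bg$.

\begin{Prop}
On this program, Algorithm \ref{alg:new} with $\delta=H_k=2$ has all violations at most $1/(2h)$ after $240h(h+3)$ iterations. Algorithm \ref{alg:yn} with $\bx(-1)=\mathbf 0$ and any $\gamma\le1/\beta^2$ needs at least $\sqrt n/2-1$ iterations to do so.
\end{Prop}
\begin{IEEEproof}
The first claim is Theorem \ref{thm:main} in $\ell_\infty$, with $R=1$, $\beta_k=2$ and $\blam^*=\mathbf 0$.

For the second, use the notation of Algorithm \ref{alg:yn}, and put $\bg_\tau=\bg(\bx(\tau))$ and $\blam(\tau)=\bQ(\tau)+\bg_{\tau-1}$. We have $\bQ(0)=\mathbf 0$, and $\lambda_1(\tau)\le\tau+1$ because $0\le g_1\le1$ on $\X$. Lemmas 4 and 6 of \cite{YN} give
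\[\|\bg_\tau\|_2^2\le\|\bQ(\tau+1)\|_2^2\le\|\bQ(\tau)\|_2^2+2\bQ(\tau)\tp\bg_\tau+2\|\bg_\tau\|_2^2.\]
The upper bound can be rewritten as
\[\|\bQ(\tau+1)\|_2^2-\|\bQ(\tau)\|_2^2\le2\blam(\tau)\tp\bg_\tau+\|\bg_\tau\|_2^2-\|\bg_{\tau-1}\|_2^2+\|\bg_\tau-\bg_{\tau-1}\|_2^2.\]
Since $\bg$ is affine and $\bg(\mathbf 0)=(1,0,\ldots,0)$, the optimality condition of the projection, tested at $\mathbf 0$, gives
\[2\blam(\tau)\tp\bg_\tau\le2\lambda_1(\tau)+\frac1\gamma\big[\|\bx(\tau-1)\|_2^2-\|\bx(\tau)\|_2^2-\|\bx(\tau)-\bx(\tau-1)\|_2^2\big].\]
Add the last two inequalities, use $\beta^2\le1/\gamma$, and sum from $0$ to $\tau$. With $\|\bg_\tau\|_2\le\|\bQ(\tau+1)\|_2$, this yields $\|\bx(\tau)\|_2^2\le\gamma(\tau+1)(\tau+2)$. As $\gamma\le1$, the output after $t$ iterations has Euclidean norm at most $t+1$.

On the other hand, suppose all violations at a point are at most $1/(2h)$. By induction, the mean of its entries on level $l\in\{1,\ldots,h\}$ is at least $1-l/(2h)\ge1/2$. Its Euclidean norm is then at least $\sqrt n/2$.
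\end{IEEEproof}

\section{Conclusion}

Scaling each virtual queue by its own peak gives the $O(1/t)$ rate for smooth convex programs in every absolute norm, with constants that are at most logarithmic in the problem size and in a Lagrange multiplier vector. The constraints may be nonlinear and non-separable, and each iteration needs only gradient products and one separable minimization over $\X$. For arbitrary norms, deterministic product algorithms cannot guarantee a nearly dimension-free rate with exponent better than $1/2$. We have not determined whether products with the absolute Jacobian can be avoided for general $\X$, as they can for boxes, or whether Theorem \ref{thm:lower} extends to randomized algorithms.

\end{document}
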